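\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{\bf Exact orders of true and certifiable decay rates\\
for semi-quasi-Z-source inverters with small duty margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal semi-quasi-Z-source inverter, in continuous conduction and with a linear resistive load, is known to be exponentially stable when its duty cycle varies arbitrarily in $[\eps,1-\eps]$ and switching is fast enough. We determine how far the associated bounds can be improved, up to constant factors, as $\eps\to0$ with fixed component values. The worst-case decay rate has order $\eps^2$ and the ultimate bound has order $\eps^{-2}$, but no homogeneous polynomial Lyapunov function of fixed degree certifies this rate. For the averaged model, the best rate certified by a quadratic function has order $\eps^4$. For degree at most $n\ge4$ it has order $\min\{n\eps^3,\eps^2\}$, uniformly in $n$. For the switched model, with fixed period $T<\pi\sqrt{L_1C_1}$, fixed $n$, and decrease required over each period, the answer is arithmetic. The order is $\eps^{5/2}$ if $T/(\pi\sqrt{L_1C_1})$ is rational with denominator at most $n/2$, and $\eps^3$ otherwise.
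\end{abstract}

\section{Introduction}

The semi-quasi-Z-source inverter of Cao et al.\ \cite{cao} produces an AC voltage from two switches, two inductors and two capacitors by sweeping its duty cycle over a wide range. Under feedback, the duty cycle may follow any path between its saturation limits. A large-signal guarantee must cover all such paths, and its usefulness depends on how it deteriorates when the limits are widened.

Haimovich, Middleton and De Nicol\'o \cite{hmd} gave such a guarantee for continuous conduction mode (CCM) and a linear resistive load. For duty cycles in $[\eps,1-\eps]$ they proved a bound of the form
\begin{equation}\label{eq:hmd}
\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|+\rho .
\end{equation}
Their proof for the averaged model adds quadratic cross terms to the stored energy. Their proof for the switched model estimates the energy lost in one period $T<\pi\sqrt{L_1C_1}$ of the pulse-width modulator (PWM). They left less conservative transient and ultimate bounds as a topic for future work. Later papers treat other loads and uncontrolled conduction \cite{dhm}, integral input-to-state stability with a saturating load \cite{hm}, and asymptotic stability by means of limiting systems \cite{mg}. As far as we know, none of them determines the dependence of $\lambda$ or $\rho$ on $\eps$. (Our description of \cite{dhm} rests on its abstract.)

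We find the orders of the best possible $\lambda$ and $\rho$ in (\ref{eq:hmd}). We also find the best rate obtainable by the method of \cite{hmd}, even when the energy is replaced by an arbitrary homogeneous polynomial. The table lists the rates as $\eps\to0$, for any fixed component values. Its last three rows are exact orders.
\begin{center}
\begin{tabular}{lcc}
\hline
 & averaged model & switched model ($T$, $n$ fixed)\\
\hline
functions used in \cite{hmd} & $O(\eps^6)$ & $O(\eps^7)$\\
best quadratic function & $\eps^4$ & $\eps^3$\\
best function of degree at most $n\ge4$ & $\min\{n\eps^3,\eps^2\}$ & $\eps^3$ or $\eps^{5/2}$\\
true worst case & $\eps^2$ & $\eps^2$\\
\hline
\end{tabular}
\end{center}
The order $\eps^{5/2}$ occurs exactly when some $q\le n/2$ PWM periods add up to a whole number of half-cycles of the $L_1C_1$ resonance.

Polynomial Lyapunov functions of increasing degree approximate the decay rate of a switched linear system arbitrarily well \cite{mbc,pj}. It is also known that no fixed degree proves the stability of all stable switched systems \cite{mbc,aj,mcs}, and quantitative degree bounds for nonlinear vector fields appear in \cite{zzg}. In the examples of \cite{mbc,aj,mcs}, Lyapunov functions of low degree do not exist. For the inverter, a quadratic one exists for every $\eps$, and yet each fixed degree underestimates the rate by a power of $\eps$, which we identify.

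Our impossibility results for the averaged model quantify an idea from \cite{mbc,mcs}: a Lyapunov function is constant along a closed trajectory. We combine it with Bernstein's inequality. Our constructions add cross terms in cascade, as is done in \cite{hmd}, in the strictification of weak Lyapunov functions \cite{mm}, and in hypocoercivity \cite{vil}.

Section~\ref{sec:model} sets up the models. Sections~\ref{sec:avg} and~\ref{sec:sw} state and discuss the averaged and switched results, and Section~\ref{sec:concl} concludes. The main proofs are in the Appendix.

\textbf{Notation.} The standard basis of $\R^4$ is $e_1,\dots,e_4$, the Euclidean norm is $\|\cdot\|$, and $\bar r:=1-r$. A \emph{form} is a homogeneous polynomial. The letters $c$ and $C$, without subscripts, denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. All statements are for sufficiently small $\eps$. For the averaged model, the constants and the threshold on $\eps$ depend only on $L_1,L_2,C_1,C_2,R,V_{\rm in}>0$. For the switched model they may also depend on $T$ and $n$.

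\section{Semi-quasi-Z-source inverter}\label{sec:model}

\subsection{Switched and averaged models}

As in \cite{hmd}, the origin is placed at the equilibrium for duty cycle $1/2$. We scale the state so that its energy function is $\|x\|^2/2$:
\[
x=(i,j,u,v)^\top:=\big(\sqrt{L_1}\,i_{L_1},\ \sqrt{L_2}\,i_{L_2},\ \sqrt{C_1}\,(v_{C_1}-V_{\rm in}),\ \sqrt{C_2}\,v_{C_2}\big)^\top .
\]
The CCM equations of \cite{hmd} become
\begin{equation}\label{eq:forced}
\dot x=A(r)x+(r-\tfrac12)B,\qquad
A(r)=\begin{bmatrix}0&0&-\omega\bar r&0\\0&0&\kappa r&\nu\\ \omega\bar r&-\kappa r&0&0\\0&-\nu&0&-\gamma\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\\0\\0\end{bmatrix},
\end{equation}
where $\omega=(L_1C_1)^{-1/2}$, $\kappa=(L_2C_1)^{-1/2}$, $\nu=(L_2C_2)^{-1/2}$, $\gamma=(RC_2)^{-1}$ and $B_k=2V_{\rm in}/\sqrt{L_k}$.

Let $\U:=[\eps,1-\eps]$. In the \emph{averaged model}, the admissible signals $r$ are the measurable functions with values in $\U$. In the \emph{switched model}, $r=1$ (Mode~I) on $[kT,(k+d_k)T)$ and $r=0$ (Mode~II) on $[(k+d_k)T,(k+1)T)$, for an arbitrary sequence $d_k\in\U$.

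The difference between two solutions with the same $r$ obeys
\begin{equation}\label{eq:free}
\dot x=A(r)x,\qquad\text{and hence}\qquad \tfrac{d}{dt}\|x\|^2=-2\gamma v^2 .
\end{equation}
Write $y:=(j,v)^\top$ and $z(\theta):=e_1\cos\theta+e_3\sin\theta$. Mode~II rotates $(i,u)$ at angular speed $\omega$ and acts on $y$ by a Hurwitz matrix $A_y$. Mode~I keeps $i$ constant and acts on $(j,u,v)$ by a Hurwitz block for which $e_3$ is a cyclic vector. Both Hurwitz blocks are observable from $v$. A time $\tau$ in Mode~I maps $y$ to
\begin{equation}\label{eq:pause}
J(\tau)y+u\,b(\tau),\qquad J(0)=I,\qquad b(\tau)=(\kappa\tau,\,-\kappa\nu\tau^2/2)^\top+O(\tau^3).
\end{equation}

\subsection{Rates, bounds and certificates}

For the averaged model, let $\lambda_*$ be the supremum of the $\lambda$ for which some $K$ gives $\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|$ along all admissible solutions of (\ref{eq:free}). Let $\rho_*$ be the supremum of $\limsup_{t\to\infty}\|x(t)\|$ over all admissible solutions of (\ref{eq:forced}). The same quantities for the switched model are $\lambda_*^T$ and $\rho_*^T$. Put
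\[
\D f(x):=\nabla f(x)\cdot A(r)x,\qquad M(d):=e^{A(0)\bar dT}e^{A(1)dT}.
\]

\begin{defn}
A positive definite form $p$ of degree $m$ \emph{certifies the rate} $\lambda\ge0$ for the averaged model if $\D p\le-m\lambda p$ for all $r\in\U$. It does so for the switched model if $p(M(d)x)\le e^{-m\lambda T}p(x)$ for all $x$ and all $d\in\U$. For even $n$, the suprema of the rates certified by forms of degree at most $n$ are denoted $\lambda_n$ and $\lambda_n^T$, respectively.
\end{defn}

We also let $\rho_n$ be the infimum of $\max\{\|x\|:p(x)\le1\}$ over the positive definite forms $p$ of degree at most $n$ for which $\{p\le1\}$ is forward invariant under the averaged model (\ref{eq:forced}). Thus $\rho_2$ is the best bound given by an invariant ellipsoid centered at the origin. In all these definitions $p$ may depend on $\eps$, but not on the duty signal.

\section{Averaged model bounds}\label{sec:avg}

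The obstruction to polynomial certificates comes from the following lemma. It says that the duty cycle can move the state between any two directions near the $(i,u)$ plane while losing very little energy.

\begin{lem}\label{lem:steer}
Let $x$ and $x^*$ be unit vectors whose $y$-components have norm at most $\eps$. Then some signal $r$ with values in $\{\eps,1-\eps\}$ steers (\ref{eq:free}) from $x$ to $sx^*$, where $s\ge1-C\eps^2$.
\end{lem}

\begin{theorem}\label{thm:avg}
For the averaged model and all sufficiently small $\eps$, the following hold with constants independent of $n$.
\begin{enumerate}[a)]
\item $\lambda_*\asymp\eps^2$ and $\rho_*\asymp\eps^{-2}$. Moreover, (\ref{eq:hmd}) holds with $K=1+C\eps$, $\lambda=c\eps^2$ and $\rho=C\eps^{-2}$.
\item $\lambda_2\asymp1/\rho_2\asymp\eps^4$.
\item $\lambda_n\asymp1/\rho_n\asymp\min\{n\eps^3,\eps^2\}$ for every even $n\ge4$.
\item No function in the quadratic family of \cite[Theorem~1]{hmd} certifies a rate above $C\eps^6$.
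\end{enumerate}
\end{theorem}

The mechanism behind c) is as follows. By Lemma~\ref{lem:steer}, the relative variation of $p^{1/n}$ around the circle $z(\theta)$ is $O(\eps^2)$. A polynomial of degree $n$ can then have a relative slope of only $O(n\eps^2)$ there. At the point $e_1$, the duty cycle $1-\eps$ moves the state along the circle at speed $\omega\eps$. The instantaneous decrease at that point is therefore $O(n\eps^3)$.

\begin{cor}\label{cor:deg}
For the averaged model, a form that certifies the rate $\delta\lambda_*$, with $0<\delta\le1$, has degree at least $c\delta/\eps$. Some form of degree at most $1/\eps$ certifies the rate $c\lambda_*$.
\end{cor}
\begin{proof}
Items b) and c) give $\lambda_n\le Cn\eps^3$ for all even $n$, and $\lambda_n\ge c\eps^2$ for the largest even $n\le1/\eps$. Compare with a).
\end{proof}

Optimizing over all quadratic functions, for instance by linear matrix inequalities, thus gains at least two powers of $\eps$ over \cite{hmd}. Quartic functions gain one more. Any further fixed increase in degree gains only a constant factor.

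\section{Switched model bounds}\label{sec:sw}

In the switched model, Mode~I can begin only at a clock instant. The steering used for Lemma~\ref{lem:steer} is then unavailable, and the phase of the $L_1C_1$ oscillation relative to the clock begins to matter.

\begin{theorem}\label{thm:sw}
Fix $T$ with $\beta:=T/(\pi\sqrt{L_1C_1})\in(0,1)$, and fix an even $n\ge2$. For the switched model and all sufficiently small $\eps$,
\begin{enumerate}[a)]
\item $\lambda_*^T\asymp\eps^2$ and $\rho_*^T\asymp\eps^{-2}$;
\item if $q\beta$ is an integer for some integer $1\le q\le n/2$, then $\lambda_n^T\asymp\eps^{5/2}$;
\item otherwise, and in particular if $n=2$, then $\lambda_n^T\asymp\eps^3$.
\end{enumerate}
\end{theorem}

For example, at $T=\frac\pi2\sqrt{L_1C_1}$ a quartic form improves on every quadratic one by a factor of order $\eps^{-1/2}$. At an irrational $\beta$, no fixed degree improves the quadratic order. The order of the true rate is the same in both cases. The constants depend on $T$, so Theorem~\ref{thm:avg} is not a limiting case of Theorem~\ref{thm:sw}.

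The restriction in b) and c) comes from requiring a decrease in every period. The proof of a) shows that a quadratic function recovers the order $\eps^2$ when its decrease is measured over two periods.

For comparison, \cite{hmd} uses the least energy lost between consecutive instants $kT+\eps T/2$. Start at $e_1$ at such an instant, with $d_k=1-\eps$. Then $v=0$ until the end of Mode~II, when $u=O(\eps)$. By (\ref{eq:pause}), $v=O(\eps^3)$ during the remaining time $\eps T/2$. The loss, and hence the rate deduced from it, is $O(\eps^7)$.

\section{Conclusions}\label{sec:concl}

For the ideal CCM equations with a linear resistive load, the bounds of \cite{hmd} can be improved to a rate of order $\eps^2$ and an ultimate bound of order $\eps^{-2}$, and these orders are optimal. In the averaged model, a homogeneous polynomial certificate of this quality needs degree of order $1/\eps$. In the switched model with $T<\pi\sqrt{L_1C_1}$, the best order at a fixed degree depends on whether the clock is commensurate with the $L_1C_1$ resonance.

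We have not determined the leading constants, the behavior of $\lambda_n^T$ when $n$ grows with $1/\eps$, or the effect of uncontrolled conduction.

\appendix
\section*{Appendix}

We use Bernstein's inequalities \cite{be}. A real trigonometric polynomial $F$ of degree at most $n$ satisfies $\max|F'|\le n\max|F|$. A real algebraic polynomial $P$ of degree at most $n$ satisfies $|P'(0)|\le(n/\delta)\max_{[-\delta,\delta]}|P|$.

\subsection*{Proof of Lemma~\ref{lem:steer}}

Let $G:=e^{2\pi A_y/\omega}$. Fix $\tau_2>0$ so small that $J(\tau_2)$ is invertible and $b(\tau_2)\ne0$. By (\ref{eq:pause}), the vectors $b(\tau)$, $\tau>0$, span $\R^2$. We can therefore fix $\tau_1>0$ such that $J(\tau_2)Gb(\tau_1)$ and $b(\tau_2)$ are linearly independent. We solve
\begin{equation}\label{eq:steer}
e^{A(\eps)t_3}e^{A(1-\eps)\tau_2}e^{A(\eps)t_2}e^{A(1-\eps)\tau_1}e^{A(\eps)t_1}x-sx^*=0
\end{equation}
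for $(t_1,t_2,t_3,s)$.

First take $\eps=0$, $x=z(\theta)$ and $x^*=z(\theta^*)$, with $-\theta,\theta^*\in[2\pi,4\pi]$. A solution is $(t_1,t_2,t_3)=(-\theta,2\pi,\theta^*)/\omega$ and $s=1$. Its trajectory stays on the circle and rests at $e_1$ during both Mode~I intervals.

Let $(\delta t_1,\delta t_2,\delta t_3,\delta s)$ lie in the kernel of the Jacobian at this solution. The variation of the state on entering the first Mode~I interval is $\omega\,\delta t_1e_3$. On entering the second, its $y$-component is $\omega\,\delta t_1Gb(\tau_1)$, and its $u$-component $\sigma$ is $\omega\,\delta t_2$ plus a multiple of $\delta t_1$. On leaving the second, its $y$-component is
\[
\omega\,\delta t_1\,J(\tau_2)Gb(\tau_1)+\sigma\,b(\tau_2).
\]
The last arc multiplies this vector by an invertible matrix, and $\delta t_3,\delta s$ contribute only to $(i,u)$. Hence $\delta t_1=\sigma=0$, and so $\delta t_2=0$. What remains is $\omega\,\delta t_3z'(\theta^*)-\delta s\,z(\theta^*)=0$, which gives $\delta t_3=\delta s=0$.

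The Jacobian is thus invertible. By compactness, the implicit function theorem applies uniformly in $(\theta,\theta^*)$, with parameters $(\eps,x,x^*)$. The vectors in the lemma lie within $2\eps$ of the circle, so (\ref{eq:steer}) has a solution within $O(\eps)$ of one of those above. Its times are positive and bounded, and $v=O(\eps)$ along its trajectory. By (\ref{eq:free}), $1-s^2=O(\eps^2)$. \qed

\subsection*{Proof of Theorem~\ref{thm:avg}}

We first prove the limits on improvement (Steps 1--4) and then construct functions that attain them (Steps 5--7).

\emph{Step 1: constant duty cycle.} Zero is a simple eigenvalue of $A(1)$, with eigenvector $e_1$. Hence $A(1-\eps)$ has a real eigenvector $e_1+O(\eps)$, whose eigenvalue is $O(\eps^2)$ by (\ref{eq:free}). This gives $\lambda_n\le\lambda_*\le C\eps^2$.

For $r\equiv1-\eps$, system (\ref{eq:forced}) has a globally attractive equilibrium with $|i_{L_1}|=V_{\rm in}(1-\eps)(1-2\eps)/(R\eps^2)$. Every nonempty compact invariant set contains it. Hence $\rho_*,\rho_n\ge c\eps^{-2}$.

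\emph{Step 2: forms of degree $n\le1/\eps$.} Let $p$ be positive definite of degree $n$, with $p(e_1)=1$ and $\D p\le0$ for all $r\in\U$. Apply Lemma~\ref{lem:steer} from $e_1$ to $x$ and from $x$ to $e_1$. This gives $|p(x)-1|\le Cn\eps^2$ for every unit vector $x$ with $\|y\|\le\eps$. The same bound then holds for $p(z(\theta))-1$, and for $p(e_1+\delta e_2)-1$ when $|\delta|\le\eps$. Bernstein's inequalities yield
\begin{equation}\label{eq:bern}
|\partial_up(e_1)|\le Cn^2\eps^2,\qquad |\partial_jp(e_1)|\le Cn^2\eps .
\end{equation}

\emph{Step 3: quadratic forms.} Let $n=2$ in Step~2. The norm $\sqrt p$ is at most $1$ on the vectors $e^{A(1/2)t}e_1$, $t\ge0$, which span $\R^4$. So the coefficients of $p$ are bounded. Write
\[
p=-a\,iu-h\,uj+k\,jv+m\,iv+l\,uv+(\text{multiples of }ij,\ i^2,\ j^2,\ u^2,\ v^2).
\]
With brackets denoting coefficients of $\D p$, we have
\begin{gather*}
[i^2]=-a\omega\bar r,\qquad [u^2]=a\omega\bar r-h\kappa r,\qquad [j^2]=h\kappa r-k\nu,\\
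[ij]=a\kappa r-h\omega\bar r-m\nu,\qquad [uv]=k\kappa r-m\omega\bar r-h\nu-l\gamma .
\end{gather*}
Since $\D p\le0$, the diagonal coefficients at $r=\eps$ give $a,h,k\ge0$ and $a\le C\eps h$. The $2\times2$ principal minors give
\begin{equation}\label{eq:minors}
|[ij]|\le C\sqrt{\bar r\,ak},\qquad |[uv]|\le C\sqrt h\qquad(r\in\U).
\end{equation}
The values of $[ij]$ at the two ends of $\U$ differ by $(1-2\eps)(a\kappa+h\omega)$. Hence $h\le C\sqrt{\eps hk}$, that is, $h\le C\eps k$. It follows that $a\le C\eps^2k$ and, by (\ref{eq:minors}), that $|m|\le C\eps k$. The two end values of $[uv]$ differ by $(1-2\eps)(k\kappa+m\omega)$, so $k\le C\sqrt h\le C\sqrt{\eps k}$. Therefore $k\le C\eps$ and
\begin{equation}\label{eq:quad}
|\partial_up(e_1)|=a\le C\eps^3 .
\end{equation}

The family of \cite[Theorem~1]{hmd} satisfies $h_{14}=-C_2(h_{13}-h_{23})/(2C_1)$ in the notation used there. In our coordinates this says that $[ij]=0$ at $r=1/2$. At $r=1-\eps$, (\ref{eq:minors}) then gives $h\le C\sqrt{\eps ak}\le C\eps\sqrt{hk}$, so $h\le C\eps^2k$. Together with $k\le C\sqrt h$, this gives $k\le C\eps^2$, $h\le C\eps^4$ and $a\le C\eps^5$.

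\emph{Step 4: rates and invariant sets.} We have $A(1-\eps)e_1=\omega\eps e_3$. A form of degree $n$ with $p(e_1)=1$ that certifies $\lambda$ therefore satisfies $n\lambda\le\omega\eps|\partial_up(e_1)|$. With Steps 1--3, this proves d) and the upper bounds on $\lambda_n$ in b) and c).

Now let $p(e_1)=1$ and let $\{p\le\sigma^n\}$ be invariant. This set contains $\sigma e_1$. On its boundary, $\nabla p\cdot(A(r)x+(r-\frac12)B)\le0$. Adding these inequalities at $x$ and $-x$ gives $\D p\le0$, so Steps 2 and 3 apply when $n\le1/\eps$. At $x=\sigma e_1$ and $r=1-\eps$, using $\partial_ip(e_1)=n$, we get
\[
\sigma\omega\eps\,\partial_up(e_1)+(\tfrac12-\eps)\big(nB_1+B_2\,\partial_jp(e_1)\big)\le0 .
\]
If $n\le c/\eps$ with $c$ small, then (\ref{eq:bern}) makes the second term at least $nB_1/4$. So $\sigma\ge c/(n\eps^3)$ by (\ref{eq:bern}), and $\sigma\ge c\eps^{-4}$ for $n=2$ by (\ref{eq:quad}). Step~1 covers larger degrees. This proves the lower bounds on $\rho_n$.

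\medskip
In the remaining steps, inequalities are asserted for $\|x\|=1$ and $r\in\U$, so that $r,\bar r\ge\eps$. Put $\hat v:=|v|/\eps$.

\begin{lem}\label{lem:hom}
Let $n\le1/\eps$ be even and $\mu>0$. Let $\psi$ be a polynomial of degree at most $n$ with $\psi(-x)=\psi(x)$, such that
\[
|\psi|+\|\nabla\psi\|\le C/\eps,\qquad \D\psi\le C\hat v^2-\mu .
\]
Then $\lambda_n\ge\lambda:=c\eps^2\mu$ and $\rho_n\le C/\lambda$. Also, (\ref{eq:hmd}) holds with this $\lambda$, with $K=1+C\eps$ and with $\rho=C/\lambda$.
\end{lem}
\begin{proof}
The function $p(x):=\|x\|^n\big(1+a_0n\eps^2\psi(x/\|x\|)\big)$ is a form. For a small constant $a_0>0$, its second factor lies in $[\frac12,\frac32]$. On the unit sphere,
\[
\frac{\D p}{np}=-\gamma v^2+\frac{a_0\eps^2(\D\psi+\gamma v^2\,x\cdot\nabla\psi)}{1+a_0n\eps^2\psi}\le-(\gamma-Ca_0)v^2-\tfrac23a_0\eps^2\mu .
\]
So $p$ certifies $\lambda=\frac23a_0\eps^2\mu$ if $a_0$ is small. The function $W:=p^{1/n}$ satisfies $W=(1+O(\eps))\|x\|$ and $\|\nabla W\|\le C$. Hence $\dot W\le-\lambda W+C$ along (\ref{eq:forced}), which gives the other claims.
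\end{proof}

\emph{Step 5: degree two.} Direct differentiation gives
\begin{align*}
\D(-\eps iu)&\le-\omega\eps\bar ri^2+C(ru^2+\bar r|ij|),\\
\D(-uj)&\le-\kappa ru^2+C(\bar r|ij|+j^2+r|u|\hat v),\\
\D(jv/\eps)&\le-\tfrac\nu2j^2/\eps+C(r|u|\hat v+\hat v^2).
\end{align*}
Let $\psi_2:=-\eps iu-K_1uj+K_2jv/\eps$. Choose $K_1$ large enough to make the coefficient of $ru^2$ negative. Next apply $\bar r|ij|\le\eta\eps\bar ri^2+j^2/(4\eta\eps)$ with a small $\eta$, and choose $K_2$ large. Finally apply $r|u|\hat v\le\eta'ru^2+\hat v^2/(4\eta')$ with a small $\eta'$. The result is
\begin{equation}\label{eq:psi2}
\D\psi_2\le C\hat v^2-c\,(\eps\bar ri^2+ru^2+j^2/\eps).
\end{equation}
The bracket is at least $\eps^2(1-v^2)$. Lemma~\ref{lem:hom} applies with $\mu=c\eps^2$ and completes b).

\emph{Step 6: degree four.} Put $\chi:=ju^3+(3\omega/\nu)iu^2v$ and $w:=u-\kappa v/\nu$. Then
\[
\D\chi=\kappa ru^4-3rju^2(\omega i+\kappa j)+O(|uv|),\qquad
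\D w=\bar r(\omega i+\kappa j)+O(|v|).
\]
Using $i^2=1-j^2-u^2-v^2$, $|v|\le\bar r\hat v$, $r\ge\eps$ and Young's inequality, we obtain
\begin{align*}
\D(-iw)&\le\bar r\big(-\omega+C(u^2+|j|+\hat v)\big)\le-\tfrac\omega2\bar r+C(u^4+j^2+\hat v^2),\\
\D(-\chi/\eps)&\le-\tfrac\kappa2u^4+C(j^2/\eps+|u|\hat v).
\end{align*}
Let $\psi_4:=-iw-K_3\chi/\eps+K_4\psi_2$, choosing first $K_3$ and then $K_4$ large. By (\ref{eq:psi2}), $\D\psi_4\le C(\hat v^2+|u|\hat v)-c(\bar r+ru^2+j^2/\eps)$. Since $u^2\le\bar r+ru^2$, the term $|u|\hat v$ can be absorbed, leaving
\begin{equation}\label{eq:psi4}
\D\psi_4\le C\hat v^2-c\,(\bar r+j^2/\eps).
\end{equation}

\emph{Step 7: degree $4\le n\le1/\eps$.} Let $N$ be the largest odd integer with $4N-2\le n$, so that $N\asymp n$ and $N\eps\le1$. With $s_0:=1+\kappa/\nu$, define the integrated Fej\'er-type kernel
\[
S(s):=\int_0^s\frac{\sin^2\big(N\arcsin(t/s_0)\big)}{Nt^2}\,dt .
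\]
This is an odd polynomial of degree $2N-1$. The values of $j,v,w$ lie in $[-s_0,s_0]$, and on that interval
\begin{gather*}
0\le S'(s)\le\min\{N,1/(Ns^2)\},\qquad |S(s)|\le\min\{2,N|s|\},\\
S'(s)\ge cN\ \text{ if }|s|\le1/N,\qquad |S(s)|\ge c\ \text{ if }|s|\ge1/N .
\end{gather*}
Introduce the nonnegative quantities
\[
X:=\bar rS'(w),\quad Y:=r\,wS(w)S'(j),\quad Z:=jS(j)S'(v),\quad E:=\bar r+j^2/\eps+N|v| .
\]
We claim that
\begin{align}
\D\big(-iS(w)\big)&\le-\tfrac\omega2X+CE,\label{eq:c1}\\
\D\big(-S(w)S(j)\big)&\le-\kappa Y+C(X+E),\label{eq:c2}\\
\D\big(S(j)S(v)\big)&\le-\nu Z+C(Y+E).\label{eq:c3}
\end{align}
The left side of (\ref{eq:c1}) is at most $-X(\omega i^2+\kappa ij)+CE$. Now use $\omega i^2+\kappa ij\ge\omega/2-C(w^2+j^2+v^2)$ and $X(w^2+j^2+v^2)\le E$. Inequality (\ref{eq:c2}) follows from $\D j=\kappa rw+O(|v|)$ and the formula for $\D w$. The left side of (\ref{eq:c3}) is at most $-\nu Z+\kappa r|w|S'(j)|S(v)|+CN|v|$. Its middle term is at most $CY$ if $|w|\ge1/N$, and at most $\kappa N|v|$ otherwise.

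Define
\[
\psi:=S(j)S(v)-K_5S(w)S(j)-K_6\,iS(w)+K_7\psi_4,
\]
choosing $K_5,K_6,K_7$ large in that order. This polynomial is even, has degree at most $n$, and satisfies $|\psi|+\|\nabla\psi\|\le C/\eps$. By (\ref{eq:psi4})--(\ref{eq:c3}),
\begin{equation}\label{eq:psi}
\D\psi\le C\hat v^2+CN\eps\hat v-c\,(X+Y+Z+\bar r+\hat v^2).
\end{equation}
The bracket is at least $cN\eps$, as the following cases show.
\begin{itemize}
\item If $|w|\le1/N$, then $X\ge cN\eps$.
\item If $r\le1/2$ or $|v|\ge1/N$, then $\bar r+\hat v^2\ge1/2$.
\item Otherwise, $Y\ge c$ when $|j|\le1/N$, and $Z\ge c$ when $|j|\ge1/N$.
\end{itemize}
Since $N\eps\hat v\le\eta N\eps+\hat v^2/(4\eta)$ for every $\eta>0$, (\ref{eq:psi}) gives $\D\psi\le C\hat v^2-cn\eps$. Lemma~\ref{lem:hom} now proves c) for $n\le1/\eps$. The largest even $n\le1/\eps$ gives c) for all higher degrees and, with Step~1, proves a). \qed

\subsection*{Proof of Theorem~\ref{thm:sw}}

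Put $\alpha:=\omega T=\pi\beta\in(0,\pi)$. For a unit vector $x$ and $d\in\U$, let $\tilde x:=e^{A(1)dT}x$ and $x^+:=M(d)x$. Define
\[
\Lambda_0:=\|y\|^2+d^2u^2,\qquad \Lambda:=\Lambda_0+\eps^2\bar d\ \ge\ \eps^3 .
\]
By (\ref{eq:pause}), $\|y(t)\|\le C\sqrt{\Lambda_0}$ during Mode~I. Hence
\begin{equation}\label{eq:modeI}
\tilde i=i,\qquad|\tilde u-u|\le Cd\sqrt{\Lambda_0},\qquad d|\tilde u|\le C\sqrt{\Lambda_0}.
\end{equation}

\emph{Step 1: a quadratic certificate.} Let $\ell:=\|x\|^2-\|x^+\|^2=2\gamma\int_0^Tv^2dt$. We first show that
\begin{equation}\label{eq:obs}
\|y^+\|^2\le C\ell,\qquad d^2u^2\le C(\ell+\|y\|^2).
\end{equation}
Fix a small $d_0\in(0,\frac12)$. If $d\ge d_0$, observability in Mode~I gives $\|y^+\|^2\le\|y\|^2+u^2\le C\ell$. If $d<d_0$, observability in Mode~II gives $\|y^+\|^2\le\|\tilde y\|^2\le C\ell$. In that case $\|b(dT)\|\ge cd$, and (\ref{eq:pause}) gives the second inequality.

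By (\ref{eq:obs}), for a small constant $a_1>0$ the function $Q_0:=\|x\|^2+a_1\|y\|^2$ satisfies $Q_0(x)-Q_0(x^+)\ge c\Lambda_0$.

Let $f:=iu+K_0u^2$. Mode~II rotates $(i,\tilde u)$ through the angle $\vartheta=\bar d\alpha$. So $f(x^+)-f(\tilde x)$ is a quadratic form in $(i,\tilde u)$ with coefficients $O(\vartheta)$. Its $i^2$ coefficient is $\sin\vartheta\,(\cos\vartheta+K_0\sin\vartheta)$. Because $\alpha<\pi$, this is at least $c\vartheta$ for a large constant $K_0$. With (\ref{eq:modeI}),
\[
f(x^+)-f(x)\ge\bar d\,(ci^2-C\tilde u^2)-C\sqrt{\Lambda_0}.
\]
We have $\eps^2(1-i^2)+\eps^2\tilde u^2\le C\Lambda_0$ and $\eps^2\sqrt{\Lambda_0}\le\Lambda_0+\eps^3\bar d$. Therefore $\eps^2(f(x^+)-f(x))\ge c\eps^2\bar d-C\Lambda_0$. For a small constant $a_2>0$, the form $Q:=Q_0-a_2\eps^2f$ satisfies $Q\asymp\|\cdot\|^2$ and
\begin{equation}\label{eq:Q}
Q(x)-Q(x^+)\ge c\Lambda .
\end{equation}
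In particular, $\lambda_n^T\ge c\eps^3$.

\emph{Step 2: proof of a).} Call a period \emph{slow} if $\Lambda\le\eta\eps^2$ after its initial state is normalized, where $\eta$ is a small constant. In a slow period,
\begin{equation}\label{eq:slow}
\bar d\le\eta,\qquad |u|+|\tilde u|\le C\sqrt\eta\,\eps,\qquad |i|\ge\tfrac12,
\end{equation}
with $C$ independent of $\eta$. Thus $|u^+|=|i\sin\vartheta+\tilde u\cos\vartheta|\ge(c-C\sqrt\eta)\eps$. For small $\eta$, the next period violates (\ref{eq:slow}) and is not slow. By (\ref{eq:Q}), $Q$ contracts by a factor $1-c\eps^2$ every two periods. The transition matrix of (\ref{eq:free}) from time $s$ to time $t$ therefore has norm at most $Ce^{-c\eps^2(t-s)}$. This gives $\lambda_*^T\ge c\eps^2$ and, by variation of constants, $\rho_*^T\le C\eps^{-2}$.

For the converse take $d_k\equiv1-\eps$. The eigenvalue $1$ of $M(1)$ is simple, so $M(1-\eps)$ has a real eigenvector $e_1+O(\eps)$. Starting from it, $v=O(\eps)$ throughout one period. Hence $\lambda_*^T\le C\eps^2$ by (\ref{eq:free}).

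For the same signal, let $\rho$ be the maximum norm of the periodic solution of (\ref{eq:forced}). Integrating the equation for $i$ over a period gives $\omega\int_0^T\bar ru\,dt=(\frac12-\eps)TB_1$, so $\max|u|\ge c/\eps$. On the other hand, $(j,u,v)$ solves the Hurwitz Mode~I equation with an input of norm at most $C(1+\bar r\rho)$. The integral of this bound over a period is at most $C(1+\eps\rho)$, so $\max|u|\le C(1+\eps\rho)$. It follows that $\rho_*^T\ge\rho\ge c\eps^{-2}$.

\emph{Step 3: a certificate for b).} Suppose $q\alpha\in\pi\mathbb Z$. Write $(i,u)=\varrho(\cos\theta,\sin\theta)$ and let
\[
H(x):=\varrho^q\sin(q\theta+\sqrt\eps).
\]
This is a form of degree $q$ with bounded coefficients, and $|H|\le C(|u|+\sqrt\eps)$ on the unit ball. We claim that
\begin{equation}\label{eq:H}
\eps\big(H(x^+)^2-H(x)^2\big)\ge c\eps^{5/2}-C\Lambda .
\end{equation}
For Mode~I, (\ref{eq:modeI}) and $\Lambda\ge\eps^3$ give
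\[
\eps\,|H(\tilde x)^2-H(x)^2|\le C\eps\,|\tilde u-u|\,(|u|+|\tilde u|+\sqrt\eps)\le C(\Lambda+\eps^{3/2}\sqrt\Lambda)\le C\Lambda .
\]
Mode~II changes $q\theta$ by $-qd\alpha$ modulo $\pi$, so $|H(x^+)|\ge|H(\tilde x)|-Cd$. Distinguishing $|\tilde u|\le\sqrt\eps$ from $|\tilde u|>\sqrt\eps$, we get
\[
H(\tilde x)^2-H(x^+)^2\le\min\{H(\tilde x)^2,\ Cd|H(\tilde x)|\}\le C(\eps+d|\tilde u|)\le C(\eps+\sqrt\Lambda).
\]
If the period is not slow, then $\eps^2\le\Lambda/\eta$ and (\ref{eq:H}) follows.

If the period is slow, use (\ref{eq:slow}). During Mode~II we have $\varrho\ge1/2$. Modulo $\pi$, the phase $q\theta+\sqrt\eps$ starts in $[\sqrt\eps/2,2\sqrt\eps]$ and advances by $q\alpha\bar d\in[q\alpha\eps,q\alpha\eta]$. For small $\eta$ it stays below $\pi/4$. Hence $H^2$ increases by at least $c\eps^{3/2}$, and (\ref{eq:H}) holds again.

By (\ref{eq:Q}) and (\ref{eq:H}), for a small constant $a_3>0$ the form $p:=Q^q-a_3\eps H^2$ satisfies $p\asymp\|\cdot\|^{2q}$ and $p(x)-p(x^+)\ge c\eps^{5/2}$. Its degree is $2q\le n$, so $\lambda_n^T\ge c\eps^{5/2}$.

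\medskip
It remains to prove the upper bounds in b) and c). Let $p$ be a form of degree $m\le n$ that certifies $\lambda$, scaled to have maximum $1$ on the unit sphere. Its coefficients are then bounded.

\emph{Step 4: $p(e_1)\ge c$.} We use a compactness argument of the kind found in \cite{aj,mcs}. If the claim fails, there is a nonzero limit form $p_0\ge0$ with $p_0(e_1)=0$ and $p_0\circ M(d)\le p_0$ for $d\in[\frac14,\frac34]$. Its zero set $\mathcal Z$ satisfies $M(d)\mathcal Z\subset\mathcal Z$. The descending chain of real algebraic sets $M(d)^k\mathcal Z$ stabilizes, so $M(d)\mathcal Z=\mathcal Z$.

The invertible matrices that map $\mathcal Z$ onto itself form a closed group. Its Lie algebra contains $I$ and
\[
M(d)^{-1}\partial_dM(d)=Te^{-A(1)dT}\big(A(1)-A(0)\big)e^{A(1)dT},\qquad \tfrac14<d<\tfrac34 .
\]
These matrices send $e_1$ to $e_1$ and to $-\omega Te^{-A(1)dT}e_3$. The images span $\R^4$, since $e_3$ is cyclic for the Mode~I block. The orbit of $e_1$ is therefore open and contained in $\mathcal Z$. This forces $p_0=0$, a contradiction.

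\emph{Step 5: near invariance under rotation.} Put $F(\theta):=p(z(\theta))$, $g(\theta):=\nabla_yp(z(\theta))$, $\Gamma:=\max\|g\|$ and $\alpha_\eps:=(1-\eps)\alpha$. The point $M(\eps)z(\theta)$ differs from $z(\theta+\alpha_\eps)$ by $O(\eps^2)$ in $(i,u)$ and by $O(\eps)$ in $y$. The nonnegative form $\Delta:=p-p\circ M(\eps)$ therefore satisfies
\begin{equation}\label{eq:Delta}
\Delta(z(\theta))=F(\theta)-F(\theta+\alpha_\eps)+O(\eps\Gamma+\eps^2).
\end{equation}
A nonnegative trigonometric polynomial of degree at most $n$ is bounded by $2n+1$ times its mean. Averaging (\ref{eq:Delta}) thus gives $\Delta(z(\theta))\le C(\eps\Gamma+\eps^2)$ for all $\theta$.

Since $\Delta\ge0$ has bounded coefficients, Taylor's formula in the direction $-\nabla\Delta$ gives $\|\nabla\Delta\|^2\le C\Delta$ on the unit sphere. Moreover,
\[
\nabla_y\Delta(z(\theta))=g(\theta)-e^{A_y^\top T}g(\theta+\alpha)+O(\eps).
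\]
The norms of the powers of $e^{A_y^\top T}$ are summable. Iterating the last identity gives $\Gamma\le C\sqrt{\eps\Gamma+\eps^2}$, and so $\Gamma\le C\eps$. Returning to (\ref{eq:Delta}),
\begin{equation}\label{eq:rot}
|F(\theta)-F(\theta+\alpha_\eps)|\le C\eps^2\qquad\text{for all }\theta .
\end{equation}

\emph{Step 6: conclusion.} The nonconstant harmonics of $F$ have frequencies $2k$ with $1\le k\le n/2$. By (\ref{eq:rot}), their Fourier coefficients satisfy $|\hat F_{2k}|\,|\sin k\alpha_\eps|\le C\eps^2$. In case c) all these sines are bounded away from zero, so $F'$ and $F''$ are $O(\eps^2)$.

In case b) the sines have modulus at least $c\eps$, so $F''=O(\eps)$. Since $M(d)e_1=z(\bar d\alpha)$, we have $F\le F(0)$ on $[\eps\alpha,\alpha_\eps]$. By (\ref{eq:rot}),
\[
F(-\sqrt\eps)\le F(\alpha_\eps-\sqrt\eps)+C\eps^2\le F(0)+C\eps^2 .
\]
The left side equals $F(0)-\sqrt\eps\,F'(0)+O(\eps^2)$. Hence $-F'(0)\le C\eps^{3/2}$.

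In both cases, the certificate at $x=e_1$ and $d=1-\eps$ gives
\[
(1-e^{-m\lambda T})F(0)\le F(0)-F(\eps\alpha)=-\eps\alpha F'(0)+O(\eps^3).
\]
By Step~4, $F(0)\ge c$. Therefore $\lambda\le C\eps^{5/2}$ in case b) and $\lambda\le C\eps^3$ in case c). \qed

\end{document}
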